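\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,noend]{algorithm2e}
\newcommand{\C}{\mathsf{cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\BF}{\textsf{BestFitDS}}

\begin{document}
\title{Online Drone Scheduling: The Exact Optimum for Monotone Costs and a
Deterministic Lower Bound above 2 in General}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Online Drone Scheduling: The Exact Optimum for Monotone Costs}
\institute{}
\maketitle

\begin{abstract}
In \textsc{online drone scheduling}, a truck follows a fixed route and launches
battery-limited drones to serve requests that appear online. Each request has a
flight interval and an energy cost, and the number of drones is to be minimized.
Jana et al.\ gave a $2.7$-competitive algorithm. We determine the optimal
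guarantee when costs are \emph{monotone}, that is, when a flight nested inside
another never costs more than the outer one. This holds whenever battery use is
proportional to the time away from the truck. We prove that it also holds for
every instance that the interval generator of Jana et al.\ produces on a
straight road. On monotone instances, best-fit uses at most $2\,\OPT-1$ drones.
For every value of $\OPT$, no online algorithm has a better guarantee, even with
randomization. For deterministic algorithms, monotonicity is a sharp threshold:
if a nested flight may cost $\kappa$ times as much as the outer one, for any
fixed $\kappa>1$, then the optimal competitive ratio is strictly greater than
$2$. Finally, we show that the optimal ratio of \textsc{online variable-size
drone scheduling} is $\Theta(\alpha)$, where $\alpha$ is the ratio of the
largest to the smallest battery capacity.
\end{abstract}

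\section{Introduction}
A truck that carries drones can serve customers away from its route without
making detours. Murray and Chu~\cite{MC} initiated the study of such hybrid
systems for last-mile delivery, and Boysen et al.~\cite{Boysen} considered a
truck whose route is fixed. A fixed route turns each delivery into a time
interval with an energy cost. One drone can serve a set of deliveries if their
intervals are disjoint and their total cost fits in its battery. Betti Sorbelli
et al.~\cite{Betti} maximized the profit of a given fleet in this model. Jana
and Mandal~\cite{JM23,JM26} minimized the fleet needed to serve all customers.
The latter problem is bin packing with an interval conflict graph, for which
Epstein and Levin~\cite{EL} gave a $7/3$-approximation. For intervals that
arrive in arbitrary order and must be packed immediately, they proved that the
optimal competitive ratio lies between $155/36$ and $4.7$.

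Jana, Italiano, Kashyop, Konstantinidis, Kosinas and Mandal~\cite{source}
introduced the online problem studied here, in which a drone is chosen at the
launch time of its request. Their algorithm colors the intervals and runs
first-fit inside each color class. It is $2.7$-competitive. They also described
an interval generator that converts customers into intervals, and gave a
$(2\alpha+1)$-competitive algorithm for a variant in which the drones arrive
online. They proved no lower bounds. To our knowledge, the best published lower
bound for their main problem is $1.54278$, inherited from classical online bin
packing~\cite{classic}. Chiang et al.~\cite{Chiang} recently studied the
opposite conflict rule, under which intervals in one bin must intersect. They
placed its optimal deterministic ratio between $11/5$ and $16/7$.

We ask how many drones an online algorithm really needs. The answer depends on
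whether a cheap flight can keep a drone away while a more expensive flight
starts and finishes. If this cannot happen, we call the instance monotone. It
cannot happen on any route if a drone drains its battery at a constant rate
until it rejoins the truck. In the generator of~\cite{source}, waiting for the
truck is free. We show that its output is nevertheless monotone on a straight
road, however the stops are spaced.

Coloring before packing is wasteful even on these instances. Let $6\mid m$, and
take disjoint intervals whose costs equal their lengths: $m$ each of costs
slightly above $1/7$, $1/3$ and $1/2$ of a battery, in this order. Then add $m$
tiny overlapping intervals. The optimum is $m$, while the algorithm
of~\cite{source} uses $8m/3-1$ drones. We instead apply best-fit to all drones
together. Without conflicts, this rule has ratio exactly $1.7$~\cite{DS}.

\subsection{Our Contribution}
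\begin{itemize}
\item We solve the problem exactly on monotone instances. Best-fit uses at most
$2\,\OPT-1$ drones (Theorem~\ref{thm:upper}). For each value of $\OPT$, no
deterministic or randomized online algorithm guarantees fewer
(Theorem~\ref{thm:lower}).
\item We show that the ratio $2$ does not survive any relaxation of
monotonicity by a constant factor. If nested flights may be costlier by a factor
$\kappa>1$, then best-fit is $(1+\kappa)$-competitive, but no deterministic
algorithm is $(2+\varepsilon_\kappa)$-competitive, for an explicit (and very
small) $\varepsilon_\kappa>0$ (Theorem~\ref{thm:threshold}). In particular, the
optimal deterministic ratio for arbitrary costs exceeds $2$.
\item We prove an $\Omega(\alpha)$ lower bound for the variable-size problem,
also for randomized algorithms. Hence the linear dependence on $\alpha$
in~\cite{source} is necessary (Theorem~\ref{thm:ovds}).
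\item We prove that $2\,\OPT-1$ is the exact optimal guarantee for intervals
generated on a straight road (Theorem~\ref{thm:road}). As in~\cite{source},
$\OPT$ is the optimum for the generated intervals.
\end{itemize}
We do not determine the optimal ratio for arbitrary costs.

\subsection{Preliminaries}
A \emph{request} $I$ is an interval $[l(I),r(I))$ with a cost $\C(I)\in(0,1]$.
It is launched at $l(I)$ and lands at $r(I)$. Intervals are half-open, so a
drone may leave again at the moment it lands. An \emph{instance} is a finite
collection of requests. The \emph{load} of a drone is the total cost assigned to
it so far. A drone is \emph{busy} at time $T$ if one of its requests contains
$T$, and \emph{idle} otherwise. Except in Section~\ref{sec:ovds}, every battery
has capacity $1$.

Let $\OPT$ be the least number of drones in an offline schedule. Let $\omega$ be
the largest number of intervals with a common point, and let $W$ be the total
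cost. Clearly $\OPT\ge\max\{\omega,W\}$. An algorithm that uses $\ALG$ drones is
\emph{$c$-competitive} if there is a constant $C$ such that
$\ALG\le c\cdot\OPT+C$ on every instance. For a randomized algorithm, $\ALG$ is
replaced by its expectation on a fixed instance.

\smallskip\noindent\textbf{Organization:} Section~\ref{sec:main} contains the
upper and lower bounds for \textsc{online drone scheduling}.
Section~\ref{sec:ovds} treats variable-size drones, and Section~\ref{sec:gen}
treats the interval generator. Section~\ref{sec:concl} lists what remains open.

\section{Drone scheduling through best-fit}\label{sec:main}
\begin{definition}
{\bf (\textsc{Online Drone Scheduling}~\cite{source})} Each request is
announced, with its interval and cost, no later than its launch time. At its
launch time it must be assigned irrevocably to an idle drone, possibly a new
one, whose load then remains at most $1$. The objective is to minimize the
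number of drones used.
\end{definition}

\begin{definition}
{\bf (monotone costs)} A request $I$ is \emph{nested} in $J$ if $l(J)<l(I)$ and
$r(I)<r(J)$. For $\kappa\ge1$, an instance is \emph{$\kappa$-monotone} if
$\C(I)\le\kappa\,\C(J)$ whenever $I$ is nested in $J$. It is \emph{monotone} if
it is $1$-monotone. It is \emph{proportional} if $\C(I)=r(I)-l(I)$ for every
request $I$.
\end{definition}
Proportional instances are monotone. So are instances whose costs are a
non-decreasing function of duration, and instances with equal durations and
arbitrary costs.

\subsection{The algorithm and its data structures}
Algorithm \BF{} processes requests in order of launch time. Among requests with
the same launch time, one that lands earlier is processed first.

\begin{algorithm}[h]
\caption{\BF$(I)$, executed at time $l(I)$}
\DontPrintSemicolon
\eIf{some used drone is idle and has load at most $1-\C(I)$}
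{assign $I$ to such a drone of largest load\;}
{assign $I$ to a new drone\;}
\end{algorithm}

\begin{lemma}
\BF{} handles each announcement, launch and landing in $O(\log n)$ worst-case
time, where $n$ is the number of requests announced so far.
\end{lemma}
\begin{proof}
Keep the waiting requests in a heap ordered by $(l,r)$ and the busy drones in a
heap ordered by landing time. Keep the idle drones in a balanced search tree
ordered by load. Each event takes a constant number of operations on these
structures. \qed
\end{proof}

\subsection{The upper bound}
The algorithm may leave many drones almost unused. We show that, once it uses
$2\omega$ drones, these can be paired with drones that are almost full. Fix
$0<g\le1/(1+\kappa)$, so that $g\le1-\kappa g$. Call a used drone \emph{low} if
its load is at most $g$, \emph{medium} if its load is in $(g,1-\kappa g]$, and
\emph{high} otherwise.

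\begin{lemma}\label{lem:invariant}
Suppose that \BF{} ends with $a\ge1$ low drones and $b$ medium drones on a
$\kappa$-monotone instance. Then $2a+b\le2\omega$.
\end{lemma}
\begin{proof}
We find two moments such that every low drone is busy at both, and every medium
drone is busy at one of them.

Let $X$ be the last request of cost at most $1-\kappa g$ that receives a new
drone. It exists because the first request of a low drone qualifies. Drones
introduced after $X$ are high from the start, and loads never decrease. So
neither $a$ nor $2a+b$ increases after $X$, and we may assume that $X$ is the
last request. Every low drone is busy at time $l(X)$: either it serves $X$, or
it had enough battery for $X$ and was not chosen. Call its request containing
$l(X)$ its \emph{current} request.

Call a request \emph{small} if it costs at most $\kappa g$ and its drone had
load at most $g$ just before receiving it, where a new drone has load $0$. All
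current requests are small. Let $Y$ be the last small request. Each current
request is processed no later than $Y$ and lands after $l(X)\ge l(Y)$. Hence
every low drone is also busy at time $l(Y)$.

Now consider a drone $D$ that is medium at the end. Suppose first that $D$ is
already medium just after $Y$ is assigned. If $D$ did not receive $Y$, then it
had enough battery for $Y$ and a larger load than the chosen drone, so it was
not idle. In either case $D$ is busy at time $l(Y)$.

Otherwise, some request $Z$ processed after $Y$ raises the load of $D$ from at
most $g$ to more than $g$. Let $J$ be any current request. Since $Z$ is not
small, $\C(Z)>\kappa g\ge\kappa\,\C(J)$, so $Z$ is not nested in $J$. As $J$ is
processed before $Z$, the tie-breaking rule gives $r(Z)\ge r(J)>l(X)$. Also
$l(Z)\le l(X)$. Thus $D$ is busy at time $l(X)$.

At most $\omega$ drones are busy at each of the two moments. Adding the two
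counts gives $2a+b\le2\omega$. \qed
\end{proof}

\begin{theorem}\label{thm:upper}
On a nonempty $\kappa$-monotone instance, \BF{} uses fewer than
$\max\{2\omega,(1+\kappa)W\}\le(1+\kappa)\OPT$ drones. In particular, it uses at
most $2\,\OPT-1$ drones if the instance is monotone.
\end{theorem}
\begin{proof}
Suppose that it uses $N\ge2\omega$ drones, with final loads
$y_1\le\dots\le y_N$. We claim that
\begin{equation}\label{eq:pair}
\kappa y_i+y_{N+1-i}>1\qquad\text{for all } i\le (N+1)/2 .
\end{equation}
This is immediate if $y_i>1/(1+\kappa)$. Otherwise apply
Lemma~\ref{lem:invariant} with $g=y_i$. Then $a\ge i$, and the number of high
drones is $N-a-b\ge N-2\omega+a\ge i$. Thus $y_{N+1-i}>1-\kappa y_i$, as
claimed.

Since $\kappa\ge1$ and $y_i\le y_{N+1-i}$, the left side of~\eqref{eq:pair} is
at most $\frac{1+\kappa}{2}(y_i+y_{N+1-i})$. By symmetry,
$y_i+y_{N+1-i}>2/(1+\kappa)$ for all $1\le i\le N$. Summing over $i$ gives
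$N<(1+\kappa)W$. \qed
\end{proof}

\subsection{A matching lower bound}
We use tiny requests of very different costs, followed by requests that need
almost a whole battery. This idea is due to Balogh et al.~\cite{cardinality},
who used it for bin packing with cardinality constraints. Their costs depend on
the choices of the algorithm. Here overlaps let us choose the costs at random,
independently of the algorithm.

\begin{lemma}\label{lem:mark}
Let $m,R\ge1$ be integers and $0<\sigma\le1/4$. There is a distribution over
finitely many proportional instances with the following properties. Each
instance comes with a number $\theta\in(0,\sigma)$ and a nonempty set of
\emph{marked} requests, each of cost greater than $\theta$.
\begin{enumerate}
\item Each instance has a schedule on $m$ drones in which the first drone has
load at most $\sigma$ and every other drone has load at most $\theta/2$.
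\item Every deterministic online algorithm puts marked requests on at least $m$
distinct drones with probability at least $1-m^2/R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $c_0=\sigma/(mR(4R)^{m^R})$ and $c_e=c_0(4R)^e$. Draw $j_1,\dots,j_R$
independently and uniformly from $\{1,\dots,m\}$. Put $e_0=0$ and
$e_i=e_{i-1}+(j_i-1)m^{R-i}$.

There are $R$ rounds, and round $i$ has $j_i$ requests. Its $j$-th request is
announced and launched at time $i+(j-1)c_0/m$. It has length and cost $c_e$,
where $e=e_{i-1}+j\,m^{R-i}$. Every such exponent is at most $m^R$, so the total
cost is at most $\sigma$. Requests of one round overlap pairwise, and requests
of different rounds are disjoint. Mark the last request of each round, and let
$\theta=2Rc_{e_R}$.

We have $0\le e_R-e_i\le m^{R-i}-1$. The marked request of round $i$ has
exponent $e_i+m^{R-i}\ge e_R+1$, so it costs at least $2\theta$. In particular
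$\theta<\sigma$. An unmarked request of round $i$ has exponent at most
$e_i\le e_R$, so it costs at most $\theta/(2R)$. Give all marked requests to the
first drone, and the unmarked requests of each round to distinct other drones.
This proves the first property.

For the second, condition on $j_1,\dots,j_{i-1}$, and suppose that fewer than
$m$ drones hold a marked request. If round $i$ had all $m$ requests, they would
go to $m$ distinct drones. So for some $j$, the $j$-th request would go to a
drone with no marked request. Up to this decision the input is the same for all
$j_i\ge j$, and $j_i=j$ has probability $1/m$.

Let $M_i$ be the number of drones holding a marked request after round $i$,
capped at $m$, and let $p=\Pr[M_R<m]$. We have shown that
$\mathbb E[M_i-M_{i-1}]\ge\Pr[M_{i-1}<m]/m\ge p/m$. Summing over the rounds
gives $m\ge Rp/m$. \qed
\end{proof}

\begin{theorem}\label{thm:lower}
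For every integer $m\ge1$ and every $\xi>0$, there is a finite family of
proportional instances, each with $\OPT=m$, such that every randomized online
algorithm uses at least $2m-1-\xi$ drones in expectation on one of them. Every
deterministic online algorithm uses at least $2m-1$ drones on one of them.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:mark} with $\sigma=1/4$ and $R>\max\{m^2,2m^3/\xi\}$. After
all its requests have landed, announce $m-1$ requests of length and cost
$1-\theta$. Offline, these fit on drones $2,\dots,m$. None of them can share a
drone with another one or with a marked request. Hence $\OPT=m$, and every
deterministic algorithm uses at least $2m-1$ drones with probability at least
$1-m^2/R>0$. Its expected number of drones is therefore at least $2m-1-\xi$.
Averaging over the random choices of a randomized algorithm completes the proof.
\qed
\end{proof}

\subsection{A lower bound above 2 without monotonicity}
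We now fix $\kappa>1$ and construct an adversary for deterministic algorithms.
An algorithm with ratio close to $2$ must keep almost unused drones in reserve
against the requests of Theorem~\ref{thm:lower}. This lets the adversary force
it to pack a large supply of tiny requests tightly. The offline schedule uses
the same requests to fill its gaps. The adversary then blocks drones with cheap
flights and issues costlier flights inside them. In the end, the algorithm has
left more than one battery unused for each offline drone.

The adversary must decide whether a flight is long after seeing which drone
serves it. The next lemma is a standard device for this; see~\cite{Borst,Chiang}
for similar uses. A \emph{window} is a nonempty bounded open time interval.

\begin{lemma}\label{lem:window}
Inside any window, an adversary can issue requests one at a time, announce each
at its launch, and declare each \emph{short} or \emph{long} after it is
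assigned. After every step there is a \emph{remaining window} that lies after
all short requests and inside all long requests. This can be done in either of
two modes:
\begin{enumerate}
\item \emph{serial}: each request lies inside the previous remaining window;
\item \emph{parallel}: all requests overlap pairwise.
\end{enumerate}
\end{lemma}
\begin{proof}
In serial mode, the next request is the middle third of the remaining window.
Keep the middle third if it is long and the last third if it is short. In
parallel mode, launch at increasing times in the first half of the given window,
and start with its second half as the remaining window. Each request lands at
the midpoint of the remaining window. Keep the left half if it is long and the
right half if it is short. \qed
\end{proof}

\noindent\textbf{Parameters.} Choose an integer $d\ge1$ with $(d+2)/d<\kappa$,
and put
\begin{gather*}
u=\frac1{6(d+1)(d+2)^3},\qquad \varepsilon=\frac{u^2}{10},\\
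\gamma=du,\qquad t_1=(d+1)u,\qquad t_2=(d+2)u,\qquad G=\gamma+t_2=2t_1 .
\end{gather*}
The numbers $1/u$, $1/t_1$ and $1/t_2$ are integers, and $t_2\le1/108$. Suppose
that a deterministic algorithm satisfies
\begin{equation}\label{eq:assume}
\ALG\le(2+\varepsilon)\OPT+C
\end{equation}
on all $\kappa$-monotone instances. For a large integer $x$, put
\[
m=2x,\qquad w=2xt_2,\qquad \mu=u/x .
\]
Below, $O(1)$ may depend on $d$ and $C$, but not on $x$.

\smallskip\noindent\textbf{Phase 1.} Apply Lemma~\ref{lem:mark} with
$\sigma=\mu/4$ and $R=m^2+1$. Issue an instance on which the algorithm puts
marked requests on at least $m$ drones, and let all its requests land. Let $P$
consist of $m-1$ of these drones. Each has load greater than $\theta$.

\smallskip\noindent\textbf{Phase 2.} Choose $\eta>0$ such that $\mu/\eta$ is an
integer and $(w/\mu)\eta\le\theta/2$. Run $w/\mu$ rounds in disjoint windows. In
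each round, issue requests of cost $\eta$ in serial mode, and declare a request
long exactly when it goes to $P$. End the round after $\mu/\eta$ short requests.
These are pairwise disjoint and have total cost $\mu$. We call them a
\emph{bundle}. A round has at most $m-1$ long requests, since each keeps a drone
of $P$ busy for the rest of the round.

Offline, the long requests of a round can go to any distinct drones that do not
hold its bundle. With Lemma~\ref{lem:mark}, this gives the following fact.
\begin{quote}
$(*)$ Fix $m$ offline drones. Distribute the bundles in any way among these and
other drones. All other requests of Phases 1 and 2 can then be added to the $m$
drones without overlaps. They add at most $\mu/2$ to the load of the first
drone, and at most $\theta\le\mu/2$ to the load of each other drone.
\end{quote}
Call a drone of the algorithm \emph{exhausted} if its load exceeds $1-\gamma$
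after Phase 2.

\begin{lemma}\label{lem:exhausted}
At least $w-2\varepsilon x/\gamma-O(1)$ drones are exhausted.
\end{lemma}
\begin{proof}
The bundles have total cost $w$, and $(w+1)(1-\mu)\ge w$. So they fit on the
first $\lceil w\rceil+1$ of $m$ offline drones, with load at most $1-\mu$ on
each. By $(*)$, we obtain a schedule in which the other
$m'=m-\lceil w\rceil-1$ drones have load at most $\theta$.

The input could now end with $m'$ disjoint requests of cost $1-\theta$. That
instance is monotone and has $\OPT\le m$. Let $H$ be the set of the algorithm's
drones outside $P$ whose load exceeds $\theta$ after Phase 2. The new requests
would need $m'$ drones outside $P\cup H$. By~\eqref{eq:assume},
$m-1+|H|+m'\le(2+\varepsilon)m+C$. Hence $|H|\le w+\varepsilon m+O(1)$.

The algorithm serves all short requests outside $P$. It has used at most $3m+C$
drones, so those outside $P\cup H$ carry at most $(3m+C)\theta=O(1)$ in total.
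Thus $H$ carries at least $w-O(1)$. It follows that $|H|\ge w-O(1)$, and that
the total unused battery in $H$ is at most $\varepsilon m+O(1)$. Therefore at
most $\varepsilon m/\gamma+O(1)$ drones of $H$ are not exhausted. \qed
\end{proof}

\noindent\textbf{Phase 3.} After all earlier requests have landed, issue $x$
disjoint requests of cost $1-G>1/2$. They go to a set $Q$ of $x$ drones. After
they land, issue requests of cost $\gamma$ in parallel mode, and declare a
request short exactly when it goes to $Q$. Stop after $x$ long requests. Let $h$
be the number of short ones. They are on distinct drones of $Q$, so $h\le x$.
Define
\[
(t,\beta)=\begin{cases}(t_2,\;x-h)&\text{if } h\ge x/(d+2),\\
(t_1,\;x)&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:choice}
The drones of $Q$ can together accept at most $\beta$ further requests of cost
greater than $t$. Moreover, $xt_2-h\gamma-\beta t\ge 2xu/(d+2)$.
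\end{lemma}
\begin{proof}
A drone of $Q$ has at most $G\le2t$ battery left, so it accepts at most one such
request. If it holds a short request of Phase 3, it has at most $G-\gamma=t_2$
left, so it accepts none when $t=t_2$. This proves the first claim. The
expression in the second claim equals $2hu$ when $t=t_2$, and $(x-dh)u$ when
$t=t_1$. The condition on $h$ gives the bound in both cases. \qed
\end{proof}

\noindent\textbf{Phase 4.} Put
\[
k=\frac1t-1,\qquad z=\Big\lceil\frac{xt_2+h\gamma}{t}\Big\rceil,\qquad
f=\Big\lfloor\frac{(k-1)z-\beta}{k}\Big\rfloor .
\]
Then $x\le z\le xG/t_1=2x$, and $f\ge1$ for large $x$. Choose $\delta>0$ with
$k\delta\le\mu/2$ and $t+\delta\le\kappa\gamma$. This is possible because
$t_2<\kappa\gamma$.

In the remaining window of Phase 3, issue requests of cost $t+\delta$ in serial
mode. Call such a request \emph{opening} if its drone holds no earlier request
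of Phases 3 or 4. Let $s$ and $\lambda$ count the short and long requests of
Phase 4 so far. Declare the next request long exactly when it is opening and
$s\ge(k-1)(\lambda+1)$. Stop as soon as $f$ opening requests have been declared
short.

This process terminates. A drone with a long request of Phase 3 or 4 stays busy.
So each short request goes to $Q$ or to one of at most $f$ drones with a short
opening request. Each of the latter takes at most $k$ of these requests, because
$(k+1)(t+\delta)>1$. Hence, throughout the process,
\[
(k-1)\lambda\le s\le\beta+kf\le(k-1)z .
\]
In particular $\lambda\le z$. The last request is opening and short, so at the
end $s\le(k-1)(\lambda+1)$.

To finish, launch $z-\lambda$ \emph{final} requests of cost $1-t$ in the
remaining window. They land at a common time, after all other requests.

\begin{lemma}\label{lem:counts}
The instance is $\kappa$-monotone and has $\OPT\le x+z+2$. The algorithm uses at
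least $2x+z+f$ drones that are not exhausted.
\end{lemma}
\begin{proof}
Phase 1 is proportional. Every other nested pair either has equal costs, or has
inner cost $t+\delta\le\kappa\gamma$ and outer cost $\gamma$. So the instance is
$\kappa$-monotone.

Before the final requests, Phases 3 and 4 use $2x+\lambda+f$ drones: those of
$Q$, those with a long request of Phase 3, and those with an opening request.
Each of them is busy or has load greater than $t$ when the final requests are
launched. So the final requests use $z-\lambda$ further drones. All requests of
Phases 3 and 4 cost at least $\gamma$, so none of these $2x+z+f$ drones is
exhausted.

The offline schedule is as follows.
\begin{itemize}
\item Each of $x$ drones takes a request of cost $1-G$ and a long request of
Phase 3. It has $t_2$ battery left.
\item For $1\le i\le\lambda$, one drone takes the $i$-th long request of Phase 4
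and the short requests of that phase numbered $(k-1)(i-1)+1,\dots,(k-1)i$. These
land before the long one is launched. The load is $1-t+k\delta$. Another
$z-\lambda$ drones take one final request each.
\item Of these $z\ge h$ drones, $h$ also take one short request of Phase 3 each.
These requests land before Phase 4 begins.
\item One extra drone takes the at most $k-1$ remaining short requests of
Phase 4.
\end{itemize}
Ignore the terms $k\delta$ for the moment. Each of the first $x+z$ drones then
has $t_2$, $t$ or $t-\gamma$ battery left. These amounts are positive multiples
of $\mu$, and their sum is $xt_2+zt-h\gamma\ge w$. Fill these drones with
bundles, keeping $\mu$ in reserve on each. At most $x+z\le3x$ bundles remain.
They cost at most $3u$ in total and go to a second extra drone. Since
$x+z\ge m$, we can apply $(*)$ to $m$ of the first $x+z$ drones. The reserve
$\mu$ covers both the added load and $k\delta$. \qed
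\end{proof}

\begin{theorem}\label{thm:threshold}
For every $\kappa>1$ there is $\varepsilon_\kappa>0$ such that no deterministic
online algorithm is $(2+\varepsilon_\kappa)$-competitive on $\kappa$-monotone
instances. Consequently, for $\kappa\ge1$, the optimal deterministic competitive
ratio on $\kappa$-monotone instances equals $2$ if and only if $\kappa=1$.
\end{theorem}
\begin{proof}
Take $\varepsilon_\kappa=\varepsilon$ and assume~\eqref{eq:assume}. By
Lemmas~\ref{lem:exhausted} and~\ref{lem:counts},
\[
\ALG-2\,\OPT\ \ge\ w+f-z-\frac{2\varepsilon x}{\gamma}-O(1)
\ \ge\ w-\frac{z+\beta}{k}-\frac{2\varepsilon x}{\gamma}-O(1).
\]
We have $1/k=t/(1-t)\le t+2t_2^2$ and $z+\beta\le3x$. Also
$w-zt\ge xt_2-h\gamma-1$ and $6t_2^2\le u/(d+2)$. With Lemma~\ref{lem:choice},
this gives
\[
w-\frac{z+\beta}{k}\ \ge\ xt_2-h\gamma-\beta t-6xt_2^2-1\ \ge\
\frac{xu}{d+2}-1 .
\]
On the other hand, \eqref{eq:assume} gives
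$\ALG-2\,\OPT\le\varepsilon(3x+2)+C$. Divide by $x$ and let $x$ grow. Since
$\gamma\le1/3$,
\[
\frac{u}{d+2}\ \le\ \varepsilon\Big(3+\frac2\gamma\Big)\ \le\
\frac{3\varepsilon}{\gamma}\ =\ \frac{3u}{10d}.
\]
This says $7d\le6$, a contradiction. The case $\kappa=1$ follows from
Theorems~\ref{thm:upper} and~\ref{thm:lower}. \qed
\end{proof}

\section{Online Variable-size Drone Scheduling}\label{sec:ovds}
In this variant (OVDS), all requests are known in advance and the drones arrive
one at a time. Their capacities lie in $[1,\alpha]$, and every cost is at most
$1$. The algorithm fixes the requests of a drone before it sees the next one. It
asks for drones until all requests are served, and it pays for the number of
drones. The optimum knows the sequence of capacities. A related model without
conflicts goes back to Zhang~\cite{Zhang}.

Jana et al.~\cite{source} gave a deterministic $(2\alpha+1)$-competitive
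algorithm for OVDS. Our lower bound uses the familiar fact that a heaviest
independent set need not be a color class of any optimal coloring.

\begin{theorem}\label{thm:ovds}
For $\alpha\ge4$, every randomized algorithm for OVDS has competitive ratio at
least $\lfloor\alpha/2\rfloor/10$, even on proportional instances. Hence the
optimal deterministic and randomized ratios are both $\Theta(\alpha)$.
\end{theorem}
\begin{proof}
Let $n=\lfloor\alpha/2\rfloor$ and let $q$ be a large integer. A \emph{block}
has $q$ copies of each of the intervals
\[
I_1=[0,1),\quad I_2=[\tfrac34,\tfrac54),\quad I_3=[1,\tfrac32),\quad
I_4=[\tfrac54,\tfrac94),
\]
with costs equal to lengths. Call the copies of $I_2$ and $I_3$ \emph{inner}.
The instance consists of $n$ disjoint translates of a block. It has total cost
$3nq$ and $2nq$ inner requests. Within one block, a drone serves cost at most
$2$ and at most one inner request. If it serves an inner request, it serves cost
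at most $3/2$ in that block.

The first $q$ drones have capacity $2n$. Suppose that the algorithm gives them
$y$ inner requests. They then serve cost at most $2nq-y/2$. Consider two
continuations, each followed by drones of capacity $1$.
\begin{enumerate}
\item The next $2q$ drones have capacity $n/2$. Then $\OPT\le3q$: the large
drones take the copies of $I_1$ and $I_4$, and the others take one inner request
per block. The algorithm has cost at least $y/2$ left after these drones, so
$\ALG\ge y/2$.
\item The next $q$ drones have capacity $2n$. Then $\OPT\le2q$, by pairing $I_1$
with $I_3$ and $I_2$ with $I_4$. The algorithm has at least $nq-y$ inner
requests left after these drones, so $\ALG\ge(nq-y)/2$.
\end{enumerate}
The distribution of $y$ does not depend on the continuation. If
$\mathbb E[y]\ge3nq/5$, the first gives
$\mathbb E[\ALG]\ge\frac n{10}\cdot3q$. Otherwise the second gives
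$\mathbb E[\ALG]\ge\frac n{10}\cdot2q$. Letting $q$ grow removes any additive
constant. \qed
\end{proof}

\section{Interval generator}\label{sec:gen}
We recall the generator of~\cite{source}. The truck visits stops $S_1,\dots,S_k$
in the plane at times $T_1<\dots<T_k$, and drones fly at a fixed speed $v$. For
a customer at a point $q$, let $\tau_q(i)=|S_i-q|/v$. A pair $i<j$ has cost
$\tau_q(i)+\tau_q(j)$, and it is \emph{valid} if this cost is at most $T_j-T_i$.
Among the valid pairs whose first stop the truck has not yet passed, the
generator selects one of minimum cost. It outputs $[T_i,T_j)$ with that cost. We
assume that every customer has such a pair of cost at most $1$.

The road is \emph{straight} if the stops are distinct points of a line, visited
in their order along it. A long interval can still have a small cost, because
the drone may wait at its landing stop.

\begin{lemma}\label{lem:road}
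On a straight road, every instance produced by the generator is monotone.
\end{lemma}
\begin{proof}
Let $J$ be generated for a customer $q$ from the pair $(i,j)$. Let $I$ be
generated from the pair $(a,b)$, where $i<a<b<j$. Validity gives
$\C(I)\le T_b-T_a$.

If the projection of $q$ on the road lies at or beyond $S_a$, then
$\tau_q(a)<\tau_q(i)$. Otherwise it lies before $S_b$, and
$\tau_q(b)<\tau_q(j)$. So one of the pairs $(a,j)$ and $(i,b)$ is strictly
cheaper for $q$ than $(i,j)$. Its first stop had not been passed, so it must be
invalid. Its cost thus exceeds its duration, which exceeds $T_b-T_a$. Therefore
$\C(J)>T_b-T_a\ge\C(I)$. \qed
\end{proof}

\begin{lemma}\label{lem:realize}
Let the truck be at $(T,0)$ at each time $T$, and let $v>1$. Suppose that
$(l,0)$ and $(r,0)$ are stops, and put $L=r-l>0$. For a customer at
$q=\big(\frac{l+r}2,\frac L2\sqrt{v^2-1}\big)$ announced by time $l$, the
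generator outputs $[l,r)$ with cost $L$, whatever the other stops are.
\end{lemma}
\begin{proof}
Take two stops at distance $D$, and reflect one of them in the horizontal line
through $q$. The triangle inequality shows that the flight through $q$ has
length at least $\sqrt{D^2+L^2(v^2-1)}$. Equality holds exactly when the
midpoint of the stops is $((l+r)/2,0)$. A valid flight has length at most $vD$,
which forces $D\ge L$. So every valid pair costs at least $L$. Equality holds
only for the stops $(l,0)$ and $(r,0)$, and this pair is valid. \qed
\end{proof}

\begin{theorem}\label{thm:road}
Let intervals be produced by the generator on a straight road, and let
$\OPT\ge1$ be the optimum for these intervals. Then \BF{} uses at most
$2\,\OPT-1$ drones. Conversely, let the truck have unit speed and let $v>1$. For
every integer $m\ge1$ and every $\xi>0$, there is a finite set of stops on which
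every randomized online algorithm uses at least $2m-1-\xi$ drones in expectation
for some customer sequence with $\OPT=m$.
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:road} and Theorem~\ref{thm:upper}.
For the lower bound, place a stop at every endpoint that occurs in the finite
family of Theorem~\ref{thm:lower}. By Lemma~\ref{lem:realize}, every instance of
the family is generated from a customer sequence on this one set of stops. Each
customer's position is determined by its interval, so it gives the algorithm no
extra information. \qed
\end{proof}

\section{Conclusion}\label{sec:concl}
For monotone costs, and in particular for intervals generated on a straight
road, the best possible online guarantee is $2\,\OPT-1$. Best-fit attains it,
and randomization does not improve it. Relaxing monotonicity by any constant
factor pushes the optimal deterministic ratio above $2$. For variable-size
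drones, the optimal ratio is linear in $\alpha$.

For arbitrary costs, the optimal deterministic ratio is greater than $2$ and,
by~\cite{source}, at most $2.7$. We made no attempt to optimize
$\varepsilon_\kappa$, and the exact value remains open. The proof of
Theorem~\ref{thm:threshold} reacts to the choices of the algorithm, so it does
not rule out a randomized $2$-competitive algorithm for arbitrary costs.
Finally, the lower bound of Theorem~\ref{thm:road} uses a number of stops that
grows rapidly with $m$. It would be useful to know the optimal ratio for a fixed
number of stops.

\end{document}
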